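# Multimode communication rates through an amplifying random medium: exact solution and the range of the universal limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the information capacity of an amplifying disordered waveguide when sender and receiver each use a finite fraction of its $N$ modes. The model is an isotropic linear amplifier with complete inversion, with disorder known only to the receiver. We obtain the exact large-$N$ capacity, both for heterodyne detection of coherent states and for arbitrary encoding and detection. We then consider the laser threshold of a sample of length $L\ge 2\pi l/3$ (mean free path $l$), for a small detected fraction $k$ that is at most comparable to the sender's fraction. The capacity per detected mode takes a universal value if and only if $k\ll k_c$, where $k_c\simeq(1024\pi^2/27)(l/L)^3$ for $L\gg l$, and we find the entire crossover. If all modes are used and the power per mode is high enough, amplification lowers both capacities, for every $N$.

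---

An optical amplifier cannot strengthen a signal without adding noise to it. In a disordered amplifier the signal and the spontaneous emission are scattered by the same medium, so the rate at which information can be sent depends on their joint statistics. Tworzydło and Beenakker [1] analyzed this problem for one input mode and one output mode of a diffusive $N$-mode waveguide. They found that gain always raises the heterodyne capacity. They also found that at the laser threshold this capacity and the Holevo information of Gaussian coherent states reach a common limit that is independent of the disorder.

Much has been learned since about multimode channels. The optimality of Gaussian coherent states, a conjecture at the time of Ref. [1], was proved for phase-insensitive channels by Giovannetti, Holevo, and García-Patrón [2]. Telatar's theory of multi-antenna links [3] has quantum counterparts for passive Haar-random scatterers [4,5], and Ref. [4] treats weakly active ones numerically. For extended media there are results on passive diffusive links [6], and on transmission eigenvalues with absorption [7] or partial control of the modes [8]. A replica field theory covers both of these effects [9]. With gain, however, the noise in different output modes is correlated and involves the reflection matrix, so the transmission eigenvalues do not determine the capacity.

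Here we solve the multimode problem with gain. We first extend the universal limit of Ref. [1] to any fixed number of modes, to arbitrary encodings, and beyond the diffusive regime (Theorem 1). Our main results are the exact large-$N$ capacity for arbitrary fractions of the modes (Theorem 2), and a scaling law at threshold that shows where universality ends for small detected fractions (Theorem 3). Finally, we show that gain is harmful when all modes are used at high power (Theorem 4).

We use the isotropic model of a reciprocal waveguide with uniform gain (cf. Ref. [10]), without saturation. Position $x\in[0,s]$ is measured in units of $4l/3$, so $s=3L/4l$, and $\gamma\ge0$ is the intensity gain per unit length. Backscattering is generated by a complex symmetric $N\times N$ Brownian matrix $W(x)$, with

$$dW A\,dW^\dagger=\frac{\operatorname{Tr}A+A^{T}}{N+1}\,dx,\qquad dW A\,dW=0 .\tag{1}$$

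The right-moving and left-moving amplitudes are related by $\psi_+(0)=Y(x)\psi_+(x)-X(x)\psi_-(x)$. These blocks of the transfer matrix obey the Itô equations

$$dY=\tfrac12(1-\gamma)Y\,dx+X\,dW^\dagger,\qquad dX=\tfrac12(1+\gamma)X\,dx+Y\,dW,\tag{2}$$

with $Y(0)=1$ and $X(0)=0$. The transmission matrix and the reflection matrix on the receiver's side are $t=Y^{-1}$ and $r=Y^{-1}X$, at $x=s$.

The sender uses the first $M$ modes, with a mean total of $P/P_0$ photons per use. The receiver sees $K$ modes. Forward scattering randomizes their orientation, so they are given by $K$ rows $\Pi$ of an independent Haar unitary. We put

$$q=\frac{P}{NP_0},\qquad p=\frac{qN}{M},\qquad \rho=\frac q2,\qquad Q_q=tBt^\dagger+rr^\dagger ,\tag{3}$$

where $B$ is diagonal, equal to $1+p$ on the sender's modes and to $1$ on the others. Limits are taken at fixed $q>0$. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, denote disorder averages by $\langle\cdots\rangle$, and measure information in nats.

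A few properties of Eq. (2) will be used throughout. With $dZ=Y\,dW X^\dagger+X\,dW^\dagger Y^\dagger$,

$$\begin{aligned}d(YY^\dagger)&=[(1-\gamma)YY^\dagger+XX^\dagger]\,dx+dZ,\\ d(XX^\dagger)&=[(1+\gamma)XX^\dagger+YY^\dagger]\,dx+dZ.\end{aligned}\tag{4}$$

Subtraction gives

$$YY^\dagger\le 1+XX^\dagger\quad(\text{with equality for }\gamma=0).\tag{5}$$

For $A=YY^\dagger+XX^\dagger$ we have $\langle\operatorname{tr}A\rangle\le e^{(2+|\gamma|)s}$. The second-order Itô terms of $\operatorname{tr}A^n$ are bounded by constants times $\operatorname{tr}A^i\operatorname{tr}A^{n-i}\le\operatorname{tr}A^n$. By Gronwall's inequality, every $\langle\operatorname{tr}A^n\rangle$ is bounded uniformly in $N$, and locally uniformly in complex $\gamma$.

Factoring out the transfer matrix at $\gamma=0$ turns Eq. (2) into an ordinary linear equation, so $X$ and $Y$ are entire functions of $\gamma$. The law of $(YY^\dagger,XX^\dagger)$ depends only on $\operatorname{Re}\gamma$, because a shift $\gamma\to\gamma+i\theta$ is absorbed by $dW\to e^{-i\theta x}dW$ and overall phases. The subharmonic function $\langle\operatorname{tr}\ln YY^\dagger\rangle$ is therefore convex in real $\gamma$. It is nonnegative at $0$ and at most $(2+\gamma)s$ at $-\gamma$, hence at least $-(2+\gamma)s$ at $\gamma$. Thus $Y$ is almost surely invertible. Since $Q_q=Y^{-1}(B+XX^\dagger)Y^{\dagger-1}$, we also have

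$$Q_q\ge Q_0\ge1,\qquad \sup_N\,\langle\operatorname{tr}\ln Q_q\rangle<\infty\ \text{ for bounded }p.\tag{6}$$

As in Ref. [1], the receiver knows the medium and the sender does not, so the information is averaged before it is maximized. Different uses see independent realizations. Let $C$ be the capacity for heterodyne detection of coherent states. Let $C_{\rm H}$ be the largest averaged Holevo information per use over all input ensembles, including those entangled across uses.

Let $h$ consist of the first $M$ columns of $\Pi t$. At complete inversion [1], an input with photon-number matrix $\Sigma$ produces an output with photon-number matrix $\Pi(Q_0-1)\Pi^\dagger+h\Sigma h^\dagger$. Heterodyne detection of coherent states is a classical channel with matrix $h$ and Gaussian noise of covariance $\Pi Q_0\Pi^\dagger$. Its mutual information is at most

$$\big\langle\operatorname{Tr}F(\Pi Q_0\Pi^\dagger+h\Sigma h^\dagger)-\operatorname{Tr}F(\Pi Q_0\Pi^\dagger)\big\rangle,\tag{7}$$

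with $F(y)=\ln y$.

For arbitrary encoding we use the theorem of Ref. [2]: among inputs with finite second moments, the vacuum minimizes the output entropy of any tensor product of phase-insensitive Gaussian channels. Entropy is subadditive, and a state with photon-number matrix $\Sigma'$ has entropy at most $\operatorname{Tr}g(\Sigma')$, where $g(y)=(y+1)\ln(y+1)-y\ln y$. Each use therefore contributes at most (7), now with

$$F(y)=g(y-1)=1+\int_0^1\ln(y-z)\,dz .$$

In both cases Gaussian coherent states attain the bound.

For unitary $V$, the substitution $W\to VWV^T$, $\Pi\to\Pi V^\dagger$ preserves the ensemble. It leaves $\Pi Q_0\Pi^\dagger$ fixed and sends $\Pi t$ to $\Pi tV^\dagger$. Expression (7) is thus unitarily invariant in $\Sigma$. It is also increasing and concave, so $\Sigma=p\,1$ is optimal, as in Ref. [3]. This gives

$$C=\mathcal C(0),\qquad C_{\rm H}=\int_0^1\mathcal C(z)\,dz,\qquad \mathcal C(z)=\left\langle\ln\frac{\det\Pi(Q_q-z)\Pi^\dagger}{\det\Pi(Q_0-z)\Pi^\dagger}\right\rangle .\tag{8}$$

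We first evaluate Eq. (8) for fixed $K$ and $M$. Write $\gamma=1-\cos\phi$ with $0<\phi\le\pi/2$. The radiative transfer equations $T'=(\gamma-1+R)T$ and $R'=1+2(\gamma-1)R+R^2$, with $T(0)=1$ and $R(0)=0$, have the solution

$$T=\frac{\sin\phi}{\sin(s\sin\phi+\phi)},\qquad R=\frac{\sin(s\sin\phi)}{\sin(s\sin\phi+\phi)} .\tag{9}$$

It diverges at the laser threshold

$$s\sin\phi+\phi=\pi ,\tag{10}$$

which has a unique solution $\phi\in(0,\pi/2]$ for each $s\ge\pi/2$. For $\phi\ll1$ and amplification length $l_a=L/(s\sin\phi)$, the quantities $T/N$ and $T+R$ reduce to the averages $\bar\tau$ and $\bar\sigma$ of Ref. [1], and Eq. (10) becomes $L=\pi l_a$.

To justify Eq. (9) below threshold we use

$$dt=\tfrac12(\gamma-1)t\,dx-r\,dW^\dagger t,\qquad dr=(\gamma-1)r\,dx+dW-r\,dW^\dagger r,$$

stopped when $\operatorname{tr}Q_0^2$ reaches a level $\Lambda$. By Eq. (1), the drifts of $\operatorname{tr}tt^\dagger$ and $\operatorname{tr}rr^\dagger$ are those of the radiative transfer equations. The drift of $\operatorname{tr}Q_0^2$ is at most ${\rm const}\,(1+\operatorname{tr}Q_0)\operatorname{tr}Q_0^2$. These three statements hold up to errors $O(N^{-1}\operatorname{tr}Q_0^3)$, and the three martingale parts have quadratic variation rates $O(N^{-2}\operatorname{tr}Q_0^5)$. Both quantities are $O(N^{-1/2})$, because $\|Q_0\|\le\sqrt{N\Lambda}$.

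By Gronwall's inequality the first two traces follow $T$ and $R$ until the stopping time, up to errors that vanish in probability. A second application bounds $\operatorname{tr}Q_0^2$ by a constant independent of $\Lambda$, with probability tending to one. For large $\Lambda$ the probability of stopping before $x=s$ therefore tends to zero.

The entries of $\Pi Q_0\Pi^\dagger$ and $\Pi tt^\dagger\Pi^\dagger$ have Haar variance $O(N^{-1}\operatorname{tr}Q_0^2)$, so these matrices tend to $T+R$ and $T$ times the identity. By the invariance under $\Pi t\to\Pi tV^\dagger$, the matrix $\sqrt{N/T}\,h$ tends in law to a $K\times M$ matrix $\Omega$ of independent standard complex Gaussians. The logarithm in Eq. (8) lies between $0$ and $K\ln[1+\zeta/(1-z)]$, where $\zeta=p\operatorname{Tr}h^\dagger(\Pi Q_0\Pi^\dagger)^{-1}h$ has mean at most $qK$. This gives uniform integrability, also with respect to $z$. At threshold $T\to\infty$ and $R/T\to1$. We have proved the following.

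**Theorem 1.** *Let $s\ge\pi/2$ and fix $K,M$. Below threshold, as $N\to\infty$, the capacities tend to the expressions (8) with*

$$\mathcal C(z)=\left\langle\ln\det\left(1+\frac{qT}{T+R-z}\,\frac{\Omega\Omega^\dagger}{M}\right)\right\rangle .$$

*If the threshold is then approached, both $C$ and $C_{\rm H}$ tend to the disorder-independent value*

$$C_\infty(K,M)=\big\langle\ln\det(1+\rho\,\Omega\Omega^\dagger/M)\big\rangle .\tag{11}$$

For $K=M=1$ this is the limit $e^{1/\rho}\Gamma(0;1/\rho)$ of Ref. [1].

We now let $K/N\to k$ and $M/N\to m$, with $k,m\in(0,1]$, and allow any $s>0$ and $\gamma\ge0$. The noise can no longer be replaced by its average, and we need the whole spectrum of $Q_q$. We obtain it by following a regularized determinant along characteristics. This idea was used for multiplicative Brownian motion by Driver, Hall, and Kemp [11], and characteristics at finite $N$ appear in Ref. [12].

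For $\alpha,\beta>0$ let

$$\mathcal R=(B+\alpha YY^\dagger+\beta XX^\dagger)^{-1},\qquad f(x,\alpha,\beta)=-\operatorname{tr}\ln\mathcal R .$$

The partial derivatives are $f_\alpha=\operatorname{tr}Y^\dagger\mathcal RY$ and $f_\beta=\operatorname{tr}X^\dagger\mathcal RX$. In particular $f_\alpha(s,\omega,1)=\operatorname{tr}(\omega+Q_q)^{-1}$. With $w=\alpha+\beta$, Eqs. (1) and (4) give

$$df=[H(\alpha,\beta,f_\alpha,f_\beta)+\mathcal E]\,dx+2w\operatorname{Re}\operatorname{tr}(X^\dagger\mathcal RY\,dW),\tag{12}$$

$$H(\alpha,\beta,u,v)=w(u+v)-w^2uv+\gamma(\beta v-\alpha u),\tag{13}$$

$$\mathcal E=\frac{w^2}{N+1}\Big(f_\alpha f_\beta-\operatorname{tr}\big[Y^\dagger\mathcal RY\,(X^\dagger\mathcal RX)^T\big]\Big).$$

The characteristic equations are

$$\begin{aligned}\alpha'&=-H_u=-w+w^2v+\gamma\alpha, & u'&=H_\alpha=u+v-2wuv-\gamma u,\\ \beta'&=-H_v=-w+w^2u-\gamma\beta, & v'&=H_\beta=u+v-2wuv+\gamma v,\end{aligned}\tag{14}$$

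with initial conditions

$$u(0)=\frac{m}{\alpha(0)+1+q/m}+\frac{1-m}{\alpha(0)+1},\qquad v(0)=0 .\tag{15}$$

Call a solution *positive* if $\alpha,\beta>0$ throughout its closed interval.

Along a positive solution, $(f_\alpha,f_\beta)$ converges to $(u,v)$. To see this, note that $Y^\dagger\mathcal RY$, $X^\dagger\mathcal RX$, and $X^\dagger\mathcal RY$ have norm at most $1/\min(\alpha,\beta)$. Their derivatives in $\alpha,\beta$ are, up to sign, products of these matrices and their adjoints. Hence the first two derivatives of $f$ are bounded, and those of $\mathcal E$ are $O(1/N)$.

Differentiate Eq. (12) in $\alpha$ and insert $\alpha(x),\beta(x)$. Writing $\delta$ for the value at $(f_\alpha,f_\beta)$ minus the value at $(u,v)$, we find

$$d(f_\alpha-u)=\big[\delta H_\alpha+f_{\alpha\alpha}\,\delta H_u+f_{\alpha\beta}\,\delta H_v+O(1/N)\big]dx+d\mathcal M ,$$

where the martingale $\mathcal M$ has quadratic variation $O(N^{-2})$. An analogous equation holds for $f_\beta-v$. The initial differences tend to zero, so Gronwall's inequality gives convergence in mean square. In particular, every positive solution satisfies $0\le\alpha u\le1$ and $0\le\beta v\le1$.

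There is exactly one positive solution for each length and each pair of positive end values of $\alpha,\beta$. For uniqueness, the end values of $u,v$ are the limits of $f_\alpha,f_\beta$, and Eq. (14) can be integrated backwards from them.

For existence, consider the map $(x,\alpha(0),\beta(0))\mapsto(x,\alpha(x),\beta(x))$ on the nonempty open subset of $(0,\infty)^3$ where the solution is positive on $[0,x]$. It is continuous and injective, so its image is open by invariance of domain. Positive solutions obey

$$\begin{aligned}(u+v)'&\le(2+\gamma)(u+v), & -w'&\le(2+\gamma)w,\\ -\alpha'&\ge-\alpha(wv+\gamma), & -\beta'&\ge-\beta wu .\end{aligned}$$

The first inequality bounds $u$ and $v$, since $u(0)\le1$. The others, integrated backwards, bound $\alpha$ and $\beta$ from above and away from zero. Solutions whose end data lie in a compact set therefore stay in a compact subset of $\{\alpha,\beta>0\}$. By continuous dependence on initial data the image is also closed, so it is all of $(0,\infty)^3$.

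Let $u_q(\omega)$ be the value $u(s)$ of the positive solution with

$$\alpha(s)=\omega>0,\qquad\beta(s)=1 .\tag{16}$$

Equation (6) prevents eigenvalues from escaping to infinity. The eigenvalue distribution of $Q_q$ thus converges weakly, in probability, to the probability measure $\nu_q$ on $[1,\infty)$ determined by

$$u_q(\omega)=\int\frac{d\nu_q(y)}{\omega+y} .\tag{17}$$

This formula also defines $u_q$ for $\omega>-1$.

It remains to carry out the projection $\Pi$. The formula we need is a form of the known relation between compressed determinants and the $S$-transform [13]. We include a proof that covers unbounded spectra.

Suppose first that $A>0$ has eigenvalues $y_i$ bounded above and away from zero. By the Cauchy–Binet formula, the Haar average of $\det\Pi A\Pi^\dagger$ is $e_K(A)/\binom NK$, with $e_K$ the elementary symmetric polynomial. A function $F$ on $U(N)$ with Hilbert–Schmidt Lipschitz constant $\ell$ satisfies $\ln\langle e^{F-\langle F\rangle}\rangle\le{\rm const}\cdot\ell^2/N$ [14]. For $F=\ln\det\Pi A\Pi^\dagger$ we have $\ell=O(\sqrt N)$, so the logarithm and the average can be exchanged at a cost $O(1)$.

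Next, $e_K(A)\lambda^{N-K}/\det(A+\lambda)$ is the probability of $K$ successes in independent trials with success probabilities $y_i/(y_i+\lambda)$. When the mean is $K$, the most probable value is also $K$ [15], so this probability is at least $1/(N+1)$. Therefore, up to $o(1)$,

$$\frac1N\ln e_K(A)=\inf_{\lambda>0}\Big[\operatorname{tr}\ln(A+\lambda)-\Big(1-\frac KN\Big)\ln\lambda\Big]=\int_0^{K/N}\ln\lambda_A(k')\,dk' ,\tag{18}$$

where $\lambda_A(k')$ solves $\operatorname{tr}A(A+\lambda)^{-1}=k'$. The last step follows by differentiating the infimum with respect to $K/N$.

Now take $A_0=Q_0-z$ and $A_1=Q_q-z$, with $0\le z<1$. These satisfy

$$A_0\le A_1\le\kappa A_0,\qquad\kappa=1+\frac p{1-z}.\tag{19}$$

Each Haar average depends only on eigenvalues, so we may replace $A_0,A_1$ by the diagonal matrices of their ordered eigenvalues. We then cap all entries at a large constant. Both steps preserve Eq. (19).

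The logarithm in Eq. (8) is the sum of the logarithms of the generalized eigenvalues of the pair $(\Pi A_1\Pi^\dagger,\Pi A_0\Pi^\dagger)$, all of which lie in $[1,\kappa]$. If the cap affects $n$ indices, the old and new pairs of forms agree on a subspace of codimension at most $n$. By interlacing, the sum changes by at most $n\ln\kappa$.

We apply Eq. (18) to the capped matrices, let $N\to\infty$, and remove the cap. In this limit $n/N\to0$, and the integrals converge because $1\le\lambda_{A_1}/\lambda_{A_0}\le\kappa$. The same bound justifies the average over $W$ and the integral over $z$. We arrive at the exact solution.

**Theorem 2.** *Let $s>0$, $\gamma\ge0$, $K/N\to k\in(0,1]$, and $M/N\to m\in(0,1]$. The boundary value problem (14)–(16) has a unique positive solution, which defines $u_q$. For $0<k'<1$ and $0\le z<1$, let $\lambda_q(k',z)$ be the unique positive root of*

$$\lambda\,u_q(\lambda-z)=1-k' .\tag{20}$$

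*Then the capacities per detected mode converge:*

$$\begin{aligned}\bar C&\equiv\lim_{N\to\infty}\frac CK=\frac1k\int_0^k dk'\,\ln\frac{\lambda_q(k',0)}{\lambda_0(k',0)},\\ \bar C_{\rm H}&\equiv\lim_{N\to\infty}\frac{C_{\rm H}}K=\frac1k\int_0^1dz\int_0^k dk'\,\ln\frac{\lambda_q(k',z)}{\lambda_0(k',z)} .\end{aligned}\tag{21}$$

No diffusion approximation has been made. The theorem holds for all $\gamma\ge0$, although the linear model ceases to describe a real amplifier above threshold. The system (14) is integrable: $H$ and $J=\alpha u+\beta v$ are conserved, and $D=\beta v-\alpha u$ obeys the elliptic equation

$$\tfrac14D'^2=(H-J-\gamma D)^2+(J^2-D^2)(H-1-\gamma D).$$

We next evaluate Eq. (21) at the threshold (10) for small $k$. This requires $u_q(\omega)$ for large $\omega$. All estimates below are uniform in $\phi\in(0,\pi/2]$ and $m\in(0,1]$, and $p=q/m$. The substitution

$$\alpha=\frac1a,\qquad\beta=d,\qquad u=\frac a{1+ab},\qquad v=\frac c{1+cd}$$

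turns Eq. (14) into nonlinear radiative transfer equations,

$$\begin{aligned}b'&=-b\cos\phi+d-(d-b)^2\frac c{1+cd},\\ d'&=-b+d\cos\phi+(d-b)^2\frac a{1+ab},\end{aligned}\tag{22}$$

together with the two equations obtained by exchanging $b\leftrightarrow c$ and $d\leftrightarrow a$. The boundary conditions become

$$c(0)=0,\qquad b(0)=2G-1,\qquad a(s)=1/\omega,\qquad d(s)=1,$$

where

$$G=1+\rho\Big[1+\frac{(1-m)p\,a(0)}{1+a(0)}\Big]^{-1}.\tag{23}$$

By uniqueness, it suffices to construct one solution with $a$, $d$, $1+ab$, and $1+cd$ positive.

Let $\vartheta=x\sin\phi\in[0,\pi-\phi]$. The linear part of Eq. (22) has the solution $(\chi_1,\chi_2)=(\sin\vartheta,\sin(\vartheta+\phi))$. It satisfies $\chi_1=0$ at $x=0$ and $\chi_2=0$ at $x=s$, and is the lasing profile. Put

$$(b,d)=\Lambda(\tilde b,\tilde d),\qquad (c,a,u,v)=(\varepsilon/\Lambda)(\tilde c,\tilde a,\tilde u,\tilde v).$$

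The scale $\Lambda$ drops out of the equations. We start them from

$$(\tilde b,\tilde d,\tilde c,\tilde a)=(\varepsilon\sigma,\ \sin\phi+\varepsilon\sigma,\ 0,\ \sin\phi),$$

with $\sigma\ge0$ bounded and $\varepsilon>0$ small. In terms of $j=(\tilde d-\tilde b)/\sin\phi$, which starts at $1$, Eq. (22) reads

$$\frac{d\tilde b}{d\vartheta}=\tilde b\tan\frac\phi2+j-\varepsilon j^2\tilde v\sin\phi,\qquad \frac{dj}{d\vartheta}=-\frac{\tilde b+\tilde d}{1+\cos\phi}+\varepsilon j^2(\tilde u+\tilde v).$$

The other pair is similar. These equations are smooth down to $\phi=0$. Both $(\tilde b,\tilde d)$ and $(\tilde c,\tilde a)$ therefore equal $(\chi_1,\chi_2)+O(\varepsilon)$ in $C^1$ as functions of $\vartheta$. Both $j$ and $(\tilde a-\tilde c)/\sin\phi$ equal $\cos(\vartheta+\phi/2)/\cos(\phi/2)+O(\varepsilon)$.

Equation (22) implies the exact identity

$$(\chi_2b-\chi_1d)'=-(d-b)^2(\chi_2v+\chi_1u).$$

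Integrating it and its counterpart for $(c,a)$, we obtain

$$\tilde b(0)+\tilde d(s)=\varepsilon I_1,\qquad\tilde a(s)=\varepsilon I_2 .$$

Here $I_1$ and $I_2$ are continuous in $(\sigma,\varepsilon)$ and equal $I+O(\varepsilon)$, with

$$\begin{aligned}I&=2\int_0^{\pi-\phi}\chi_1\chi_2\,\frac{\cos^2(\vartheta+\phi/2)}{\cos^2(\phi/2)}\,d\vartheta\\ &=\frac{(\pi-\phi)(2\cos\phi-1)+(2-\cos\phi)\sin\phi}{2(1+\cos\phi)} .\end{aligned}\tag{24}$$

This function is continuous and positive on $[0,\pi/2]$, and equals $\pi/4$ at $\phi=0$.

Choose $\Lambda=2G/(\varepsilon I_1)$, so that $a(0)=\varepsilon^2I_1\sin\phi/(2G)$. The boundary conditions then reduce to Eq. (23) and

$$\sigma=I_1\Big(1-\frac1{2G}\Big),\qquad\varepsilon=\Big(\frac{2G}{\omega I_1I_2}\Big)^{1/3}.$$

For large $\omega$, the right-hand sides of these three equations map the box

$$1\le G\le1+\rho,\qquad 0\le\sigma\le I,\qquad 1\le\varepsilon^3\omega I^2\le4(1+\rho)$$

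continuously into itself. Brouwer's theorem provides a fixed point.

This solution is positive. The functions $\tilde a,\tilde d$ are positive at both ends. They increase where $\vartheta+\phi\le\pi/4$, decrease where $\vartheta+\phi\ge3\pi/4$, and exceed $1/2$ in between. Moreover, $ab$ and $cd$ are $O(\varepsilon)$.

At the receiver's end $j=-1+O(\varepsilon)$, so $n\equiv b(s)-1=\Lambda\sin\phi\,[1+O(\varepsilon)]$. We have obtained

$$u_q(\omega)=\frac1{\omega+1+n},\qquad n^3\simeq k_cG^2\omega,\qquad a(0)\simeq\frac n{2G\omega},\tag{25}$$

with relative errors $O(\omega^{-1/3})$ in the last two relations. The disorder enters only through

$$k_c=\frac{4\sin^3\phi}{I},\qquad k_c\simeq\frac{16\pi^2}{s^3}=\frac{1024\pi^2}{27}\Big(\frac lL\Big)^3\ \text{ for }L\gg l .\tag{26}$$

Equation (25) leads to an algebraic scaling function. For $\eta,\mu\ge0$ define $\xi,\xi_0\in(0,1]$ and $G\in(1,1+\rho]$ by

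$$\eta\xi^3=G^2(1-\xi)^2,\qquad G-1+\rho\mu\xi(1-1/G)=\rho,\qquad\eta\xi_0^3=(1-\xi_0)^2 .\tag{27}$$

The first equation makes $\xi$ a continuous nondecreasing function of $G$. The left side of the second is then strictly increasing in $G$, so there is exactly one solution. We set

$$\Psi(\eta,\mu)=G\,(\xi_0/\xi)^{3/2},\qquad\Psi(\infty,\mu)=1 .\tag{28}$$

For $0<\eta<\infty$ one also has $\Psi=(1-\xi_0)/(1-\xi)$.

Let $k\to0$, with $k/m\to\mu<\infty$ and $k/k_c\to\eta\in[0,\infty]$. Take $k'=\tau k$ with $0<\tau\le1$, and $z\le1-\sqrt k$. Since $\nu_q$ is supported on $[1,\infty)$, Eq. (20) gives $\lambda\ge(1-z)(1-k')/k'$. Thus $\omega=\lambda-z\to\infty$ uniformly, Eq. (25) applies, and Eq. (20) becomes

$$k'\lambda=(1-k')(1-z+n).$$

Put $\hat\xi=n/(1-z+n)$. Equations (23) and (25) give, with uniformly vanishing relative errors,

$$\frac{k'}{k_c}(1-z)^2\hat\xi^3\simeq G^2(1-\hat\xi)^2,\qquad G-1+\rho\,\frac{(1-m)k'}m\,\hat\xi\,(1-1/G)\simeq\rho .$$

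For $q=0$ the first relation holds with $G=1$ and a corresponding $\hat\xi_0$. Consequently

$$\frac{\lambda_q}{\lambda_0}=\frac{1-\hat\xi_0}{1-\hat\xi}\simeq G\Big(\frac{\hat\xi_0}{\hat\xi}\Big)^{3/2}.\tag{29}$$

Fix $\tau$ and $z$. If $\eta<\infty$, every limit point of $(\hat\xi,\hat\xi_0,G)$ solves Eq. (27) with parameters $\eta\tau(1-z)^2$ and $\mu\tau$. If $\eta=\infty$, then $\hat\xi,\hat\xi_0\to0$. In both cases $\lambda_q/\lambda_0\to\Psi(\eta\tau(1-z)^2,\mu\tau)$.

Because $\lambda_q\ge\lambda_0$, we have $\hat\xi\ge\hat\xi_0$, so the ratio (29) is uniformly bounded and dominated convergence applies. The omitted interval $z>1-\sqrt k$ contributes $O(\sqrt k\ln(1/k))$ to $\bar C_{\rm H}$, by Eq. (19) and $p=O(1/k)$.

Finally, $\Psi(\eta,\mu)<\Psi(0,\mu)$ for every $\eta>0$. This is clear for $\eta=\infty$. For finite $\eta>0$ we have $\xi>\xi_0$, hence $1<\Psi<G$ and

$$1-1/\Psi=\xi-\xi_0/\Psi=\xi\big[1-(G^2\Psi)^{-1/3}\big]<\xi(1-1/G).$$

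It follows that $\Psi-1+\rho\mu(1-1/\Psi)<\rho$. The left side increases with $\Psi$, and it equals $\rho$ at $\Psi(0,\mu)$. This completes the proof of the threshold law.

**Theorem 3.** *Consider the large-$N$ capacities (21) at the laser threshold (10), with $q$ fixed. Let $s\ge\pi/2$, $k$, and $m$ vary so that $k\to0$, $k/m\to\mu<\infty$, and $k/k_c\to\eta\in[0,\infty]$. Then*

$$\bar C\to\int_0^1d\tau\,\ln\Psi(\eta\tau,\mu\tau),\qquad\bar C_{\rm H}\to\int_0^1dz\int_0^1d\tau\,\ln\Psi\big(\eta\tau(1-z)^2,\mu\tau\big).\tag{30}$$

*For $\eta=0$ both limits equal the universal value $\int_0^1\ln\Psi(0,\mu\tau)\,d\tau$. For every $\eta>0$ both are strictly smaller, and for $\eta=\infty$ they vanish.*

The universal value is the capacity per receiving antenna of a large Rayleigh channel [3,16], that is, the limit of $C_\infty(K,M)/K$ for $K,M\to\infty$ with $K/M\to\mu$. In this regime the universality found in Ref. [1] thus holds for $K\ll N(l/L)^3$ and fails beyond it. This scale is smaller by a factor of order $(l/L)^2$ than the number $Nl/L$ of open transmission channels of the passive waveguide.

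When the sender uses many more modes than the receiver, $\mu=0$ and $G=1+\rho$. Equation (27) gives $\eta\,\partial_\eta[\xi/2-\ln(1-\xi)]=-\xi/2$, and likewise for $\xi_0$. The first integral in Eq. (30) is then elementary:

$$\bar C\to\ln\frac{1-\xi_0}{1-\xi}+\frac{\xi-\xi_0}2 .\tag{31}$$

This function tends to $\ln(1+\rho)$ for $\eta\to0$, and behaves as $\tfrac32[(1+\rho)^{2/3}-1]\,\eta^{-1/3}$ for $\eta\to\infty$. Since $\int_0^1(1-z)^{-2/3}dz=3$, the ratio of the Holevo and heterodyne scaling functions goes from $1$ at small $\eta$ to $3$ at large $\eta$. Heterodyne detection at threshold is therefore far from optimal for large $\eta$.

The last question is whether gain still helps when $K=M=N$. We answer it at finite $N$, for high power. Put $q'=q/(1-z)$ and $\Phi(\gamma)=\langle\ln\det(1+XX^\dagger)\rangle$. By Eqs. (5) and (8),

$$\begin{aligned}\mathcal C(z)&=\big\langle\ln\det[1+q(1+XX^\dagger-zYY^\dagger)^{-1}]\big\rangle\\ &\le\big\langle\ln\det(1+q'+XX^\dagger)\big\rangle-\Phi(\gamma),\end{aligned}$$

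with equality at $\gamma=0$. The first term in the last line exceeds $N\ln(1+q')$ by an amount between $0$ and $Ne^{(2+\gamma)s}/q$. Hence

$$\mathcal C(z)\big|_\gamma-\mathcal C(z)\big|_{\gamma=0}\le Ne^{(2+\gamma)s}/q-[\Phi(\gamma)-\Phi(0)] .\tag{32}$$

Iteration of Eq. (2) gives the orthogonal expansion

$$X=e^{s/2}\sum_{n\ \rm odd}\ \int_{0<x_1<\cdots<x_n<s}e^{\gamma(s/2-x_1+x_2-\cdots-x_n)}\,dW(x_1)\,dW^\dagger(x_2)\cdots dW(x_n).$$

Reflecting $x\to s-x$ and transposing shows that $X^T$ at $\gamma$ has the law of $X$ at $-\gamma$. So $\Phi$ is even, which is a form of the duality between gain and loss [10].

Because $\Phi$ depends only on $\operatorname{Re}\gamma$, its second derivative equals its Laplacian in the complex $\gamma$-plane. With $\dot X=\partial X/\partial\gamma$, this and the Cauchy–Schwarz inequality give

$$\begin{aligned}\Phi''&=4\big\langle\operatorname{Tr}(1+XX^\dagger)^{-1}\dot X(1+X^\dagger X)^{-1}\dot X^\dagger\big\rangle\\ &\ge\frac{4N\langle\operatorname{tr}\dot X\dot X^\dagger\rangle^2}{\langle\operatorname{tr}(1+XX^\dagger)\dot X(1+X^\dagger X)\dot X^\dagger\rangle}.\end{aligned}$$

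The term $n=1$ alone shows that $\langle\operatorname{tr}\dot X\dot X^\dagger\rangle\ge s^3/12$. By Cauchy's integral formula, the moment bounds following Eq. (5) hold for $\dot X$ as well as for $X$. They justify differentiating under the average. By Hölder's inequality they also bound the denominator on $[0,\gamma]$, uniformly in $N$. Since $\Phi'(0)=0$, we get $\Phi(\gamma)-\Phi(0)\ge2\delta N$ for some $\delta=\delta(s,\gamma)>0$. Equation (32) now yields the result, with $q_0=e^{(2+\gamma)s}/\delta$.

**Theorem 4.** *For every $s>0$ and $\gamma>0$ there are $\delta,q_0>0$ with the following property. For every $N$, if $K=M=N$ and $q\ge q_0$, then both $C$ and $C_{\rm H}$ lie at least $\delta N$ below their values without amplification.*

This is opposite to the single-mode heterodyne result of Ref. [1], where gain helps at every power. We have not determined whether the reversal persists at low power.

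To summarize, the large-$N$ capacities of the isotropic amplifying waveguide follow from one integrable boundary value problem, for any fractions of the modes. At the laser threshold of a sample with $L\ge2\pi l/3$, and for a small detected fraction at most comparable to the sender's, they depend on the disorder only through $k/k_c$. They take the universal value precisely when this ratio tends to zero.

---

[1] J. Tworzydło and C. W. J. Beenakker, Phys. Rev. Lett. **89**, 043902 (2002).

[2] V. Giovannetti, A. S. Holevo, and R. García-Patrón, Commun. Math. Phys. **334**, 1553 (2015); arXiv:1312.2251, Proposition 4 and Sec. 6.

[3] I. E. Telatar, Eur. Trans. Telecommun. **10**, 585 (1999).

[4] M. Popławska and M. Jarzyna, arXiv:2605.19749.

[5] E. Culf and V. V. Albert, arXiv:2611.14822.

[6] S. E. Skipetrov, Phys. Rev. E **67**, 036621 (2003).

[7] P. W. Brouwer, Phys. Rev. B **57**, 10526 (1998).

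[8] A. Goetschy and A. D. Stone, Phys. Rev. Lett. **111**, 063901 (2013).

[9] D. Gaspard and A. Goetschy, arXiv:2411.10355, and the accompanying Letter cited there.

[10] T. Sh. Misirpashaev, J. C. J. Paasschens, and C. W. J. Beenakker, Physica A **236**, 189 (1997).

[11] B. K. Driver, B. C. Hall, and T. Kemp, Probab. Theory Relat. Fields **184**, 209 (2022).

[12] P. von Soosten and S. Warzel, Electron. Commun. Probab. **24**, no. 75 (2019).

[13] B. Çakmak, R. R. Müller, and B. H. Fleury, arXiv:1306.2595.

[14] E. S. Meckes and M. W. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013), Appendix.

[15] J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).

[16] S. Verdú and S. Shamai, IEEE Trans. Inf. Theory **45**, 622 (1999).
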